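# A short proof of the optimal complexity guarantees for a class of bilevel convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samadi, Burbano, and Yousefian showed that a regularized accelerated proximal method solves simple bilevel problems with a weakly sharp lower level in $\mathcal O(\epsilon^{-0.5})$ iterations, in both suboptimality and infeasibility. We give a short, self-contained proof of their theorem with the same constants. It follows one function of two points along the iterations, and it invokes no subgradients, optimality conditions, projections, or known convergence rates. We also correct the dependence of the bounds on the stepsize. As a by-product, we show that the iterates are exactly feasible after an explicit number of steps.

## I. Introduction

The subject of this paper is the simple bilevel problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X^*_{\bar h}\triangleq\operatorname*{argmin}_{u\in\mathbb R^n}\{\bar h(u)\triangleq h(u)+\omega(u)\},\tag{1}$$

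where $f$ and $h$ are smooth and convex, and $\omega$ is convex but possibly nonsmooth. It models the selection of one solution among many, as in over-parameterized learning and ill-posed inverse problems.

Samadi, Burbano, and Yousefian [1] apply FISTA [2], the composite form of Nesterov's method [3], to $\bar h+\eta f$, and call the resulting scheme R-APM. Their main result, [1, Theorem 1], gives $\mathcal O(1/K^2)$ rates at both levels when $X^*_{\bar h}$ is weakly sharp. The proof has two stages.

The first stage bounds the regularized objective. Following [2], it combines two instances of the proximal gradient inequality, completes a square, and defers the remaining steps to [2]. A shorter argument is known. It tests that inequality once, at a convex combination of the previous iterate and the solution, as in Tseng [4] and Chambolle and Dossal [5]. The most concise versions we know are those of Bauschke and Moursi [6, Appendix A] and Merchav, Sabach, and Teboulle [7, Proposition 2]. Both carry an extrapolated sequence in addition to the test points.

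The second stage separates the two levels by a projection and the upper-level optimality condition. It belongs to the theory of exact regularization [8]. Chen et al. [9] later treated Hölderian error bounds, assuming that the upper-level subgradients are bounded on all of $X^*_{\bar h}$. Song, Shi, and Jiang [10] analyzed the regularization error through a value function. Both works quote the accelerated rate.

**Table I.** Ingredients of complete proofs of the theorem.

| Proof | Proximal inequalities per iteration | Auxiliary vector sequences | Separate estimate for $x_1$ | Optimality conditions quoted | Projections |
|---|---|---|---|---|---|
| [1], completed by [2] | 2 | 1 | yes | yes | 2 |
| [6], then second stage of [1] | 1 | 2 | yes | yes | 2 |
| [7], then second stage of [1] | 1 | 2 | no | yes | 2 |
| **This paper** | 1 | 1 | no | no | 0 |

We make two contributions.

(i) We prove the theorem with fewer ingredients (Table I). The first stage becomes one chain of inequalities for a two-point function, with one link for the proximal step and one for the momentum step. The definition of convexity, applied along a ray, supplies the momentum link and also replaces the optimality conditions. The test points are those of [4], [5], and the decreasing quantity is the Lyapunov function of [2] in other variables. The gain is therefore one of economy and not a new mechanism of acceleration. It is substantial relative to [1] and modest relative to the best combination of known arguments.

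(ii) From the same chain we deduce that the infeasibility is exactly zero after finitely many iterations. This is not needed for the theorem.

Section II contains the assumptions and a one-step inequality. Section III recalls the method and derives the chain, and Section IV proves the theorem. Section V shows why the stepsize correction is needed, and Section VI concludes.

## II. Mathematical preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and set

$$\operatorname{dist}(x,X)\triangleq\inf_{z\in X}\|x-z\|,\qquad \operatorname{prox}_g[x]\triangleq\operatorname*{argmin}_u\{g(u)+\tfrac12\|u-x\|^2\}.$$

The solution set and optimal value of (1) are $X^*$ and $f^*$, and $\bar h^*\triangleq\min\bar h$.

**Definition 1** (Weak sharp minima [11]). For $\alpha>0$, the set $X^*_{\bar h}$ is *$\alpha$-weakly sharp* if $\bar h(x)-\bar h^*\ge\alpha\operatorname{dist}(x,X^*_{\bar h})$ for all $x\in\mathbb R^n$.

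We use the definition of convexity in the following form. If $\phi$ is convex and finite at $p$, then

$$\phi(p+s(x-p))-\phi(p)\le s\,(\phi(x)-\phi(p)),\qquad 0<s\le1.\tag{2}$$

### B. Regularized optimization problem

**Assumption 1.** The functions $f,h:\mathbb R^n\to\mathbb R$ are convex, with $L_f$- and $L_h$-Lipschitz gradients. The function $\omega:\mathbb R^n\to(-\infty,\infty]$ is proper, closed, and convex. The set $X^*_{\bar h}$ is nonempty.

Throughout, Assumption 1 holds and $\eta,\gamma>0$ satisfy $\gamma L_\eta\le1$, where $L_\eta\triangleq L_h+\eta L_f$. Put

$$f_\eta\triangleq h+\eta f,\qquad F_\eta\triangleq f_\eta+\omega,\qquad q(y)\triangleq\operatorname{prox}_{\gamma\omega}[y-\gamma\nabla f_\eta(y)].$$

The only result quoted in the proof of the theorem is the basic estimate for smooth convex functions [12, Theorem 2.1.5]: for all $u$ and $y$,

$$0\le f_\eta(u)-f_\eta(y)-\langle\nabla f_\eta(y),u-y\rangle\le\tfrac{L_\eta}2\|u-y\|^2.\tag{3}$$

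Our two-point function is

$$E(x,y)\triangleq2\gamma F_\eta(x)+\|x-y\|^2.$$

In terms of $E$, the classical proximal gradient inequality [13, Theorem 10.16] reads as follows. We prove it by the usual comparison with a model function.

**Lemma 1.** For all $u,y\in\mathbb R^n$, we have $E(q(y),u)\le E(u,y)$.

*Proof.* By the definition of the proximal map, $q=q(y)$ minimizes

$$M(u)\triangleq2\gamma\big[f_\eta(y)+\langle\nabla f_\eta(y),u-y\rangle+\omega(u)\big]+\|u-y\|^2.$$

The function $N(u)\triangleq M(u)-\|u-q\|^2$ is convex, because the quadratic terms cancel. By (2) and the minimality of $q$,

$$s\,(N(u)-N(q))\ge N(q+s(u-q))-N(q)\ge-s^2\|u-q\|^2.$$

Dividing by $s$ and letting $s\downarrow0$ gives $N(q)\le N(u)$. This is the middle inequality in

$$E(q,u)\le M(q)+\|u-q\|^2\le M(u)\le E(u,y).$$

The outer two follow from (3) and $\gamma L_\eta\le1$. ∎

## III. The algorithm

We analyze the method of [1] without modification.

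> **Algorithm 1** (R-APM [1]). Choose $y_1=x_0\in\mathbb R^n$ and $t_1=1$. For $k=1,\dots,K$, set
>
> (a) $x_k:=q(y_k)$,
>
> (b) $t_{k+1}:=\tfrac12+\sqrt{\tfrac14+t_k^2}$,
>
> (c) $y_{k+1}:=x_k+(t_k-1)(x_k-x_{k-1})/t_{k+1}$.
>
> Return $x_K$.

Step (b) gives $1-1/t_{k+1}=t_k^2/t_{k+1}^2$. It also gives $t_{k+1}\ge t_k+\frac12$, so $t_K\ge(K+1)/2$.

**Lemma 2.** For every $p$ with $\omega(p)<\infty$ and every $K\ge1$,

$$F_\eta(x_K)-F_\eta(p)\le\frac{2\|x_0-p\|^2}{\gamma(K+1)^2}.$$

*Proof.* The algorithm commutes with translations and ignores additive constants, so we may assume $p=0$ and $F_\eta(0)=0$. Let $u_k\triangleq(1-1/t_k)\,x_{k-1}$. Inequality (2) with $s=t_k^2/t_{k+1}^2$ and step (c) give, respectively,

$$t_{k+1}^2F_\eta(u_{k+1})\le t_k^2F_\eta(x_k),$$

$$t_{k+1}(y_{k+1}-u_{k+1})=x_k+(t_k-1)(x_k-x_{k-1})=t_k(x_k-u_k).$$

These two relations yield the first inequality below, and Lemma 1 yields the second:

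$$t_{k+1}^2E(u_{k+1},y_{k+1})\le t_k^2E(x_k,u_k)\le t_k^2E(u_k,y_k),\qquad k\ge1.$$

Since $t_1=1$, $u_1=0$, and $y_1=x_0$, we obtain

$$2\gamma t_K^2F_\eta(x_K)\le t_K^2E(x_K,u_K)\le t_K^2E(u_K,y_K)\le\dots\le E(0,x_0)=\|x_0\|^2.\tag{4}$$

The claim follows from $t_K\ge(K+1)/2$. ∎

**Remark 1** (Role of the momentum). Shrinking $x_k$ toward $p=0$ by the factor $s$ bounds the first term of $E$ by $s$ times its old value. Step (c) places $y_{k+1}$ so that the second term is multiplied by the same $s$.

## IV. Main result

**Theorem 1** (cf. [1, Theorem 1]). Let Assumption 1 hold, let $x^*\in X^*$, and run Algorithm 1 with $\gamma L_\eta\le1$. For $K\ge1$, put

$$\delta_K\triangleq\frac{2\operatorname{dist}^2(x_0,X^*)}{\gamma(K+1)^2}.$$

(i) [Suboptimality upper bound] We have $f(x_K)-f^*\le\delta_K/\eta$.

(ii) [Infeasibility bounds] If $X^*_{\bar h}$ is $\alpha$-weakly sharp and $2\eta\|\nabla f(x^*)\|\le\alpha$, then

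$$0\le\bar h(x_K)-\bar h^*\le2\delta_K,\qquad\operatorname{dist}(x_K,X^*_{\bar h})\le2\delta_K/\alpha.$$

(iii) [Suboptimality lower bound] Under the hypotheses of (ii),

$$f(x_K)-f^*\ge-2\|\nabla f(x^*)\|\,\delta_K/\alpha.$$

*Proof.* Write $a=\bar h(x_K)-\bar h^*\ge0$, $b=f(x_K)-f^*$, $d=\operatorname{dist}(x_K,X^*_{\bar h})$, and $g=\nabla f(x^*)$.

(i) Taking the infimum over $p\in X^*$ in Lemma 2 gives

$$a+\eta b\le\delta_K.\tag{5}$$

Since $a\ge0$, this proves (i).

(ii) Let $x\in\mathbb R^n$ and $z\in X^*_{\bar h}$. Shrink both toward $x^*$ by setting $x^s=x^*+s(x-x^*)$ and $z^s=x^*+s(z-x^*)$ for $0<s\le1$. The set $X^*_{\bar h}$ is convex, so it contains $z^s$, and hence $f(z^s)\ge f^*$. Together with (2), this gives

$$f(x)-f^*\ge\frac{f(x^s)-f^*}{s}\ge\frac{f(x^s)-f(z^s)}{s}.$$

As $s\downarrow0$, the two quotients tend to $\langle g,x-x^*\rangle$ and $\langle g,x-z\rangle$. The latter is at least $-\|g\|\|x-z\|$. Since $z\in X^*_{\bar h}$ is arbitrary,

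$$f(x)-f^*\ge\langle g,x-x^*\rangle\ge-\|g\|\operatorname{dist}(x,X^*_{\bar h}).\tag{6}$$

At $x=x_K$, the hypotheses now give $\eta b\ge-\eta\|g\|d\ge-\alpha d/2\ge-a/2$. By (5), $\alpha d\le a\le2\delta_K$.

(iii) By (6) and (ii), $b\ge-\|g\|d\ge-2\|g\|\delta_K/\alpha$. ∎

**Remark 2** (Comparison with the statement in [1]). For $\gamma=1/L_\eta$, these are exactly the bounds of [1, Theorem 1]. That theorem is printed with $L_\eta$ in place of $1/\gamma$ for all $\gamma\le1/L_\eta$, which is false for small stepsizes (Section V). The quantity written $h(x_K)-h^*$ there is to be read as $\bar h(x_K)-\bar h^*$, the gap to which its proof applies weak sharpness.

**Remark 3** (Complexity guarantees). Under the hypotheses of (ii), parts (i) and (iii) give $|f(x_K)-f^*|\le\delta_K/\eta$. Both error metrics are therefore at most $\epsilon$ after $\mathcal O(\epsilon^{-0.5})$ iterations.

The proof above discards the squared distances in (4). Keeping them strengthens (ii) and (iii) for large $K$. The last step of the next proof is the classical finite termination argument for weak sharp minima [11].

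**Proposition 1.** Under the hypotheses of Theorem 1(ii), if

$$K+1>\frac{20\operatorname{dist}(x_0,X^*)}{\gamma\alpha},$$

then $x_K\in X^*_{\bar h}$, and consequently $0\le f(x_K)-f^*\le\delta_K/\eta$.

*Proof.* Let $p$ be the point of the closed convex set $X^*$ nearest to $x_0$, and normalize as in Lemma 2. Then $r\triangleq\|x_0\|/t_K<\gamma\alpha/10$. Put $g=\nabla f(x^*)$ and $D(x)=f(x)-f^*-\langle g,x-x^*\rangle$. By (6) and weak sharpness, for all $x$,

$$F_\eta(x)=\bar h(x)-\bar h^*+\eta\langle g,x-x^*\rangle+\eta D(x)\ge\eta D(x)\ge0.$$

Both terms of $E$ are thus nonnegative, and (4) gives

$$\|x_K-y_K\|\le\|x_K-u_K\|+\|u_K-y_K\|\le2r,\qquad2\gamma\eta D(x_K)\le r^2.$$

The standard inequality $\|\nabla f(x)-g\|^2\le2L_fD(x)$ [12, Theorem 2.1.5] and $\gamma\eta L_f\le1$ then give $\eta\|\nabla f(x_K)-g\|\le r/\gamma$.

If $x=\operatorname{prox}_{\gamma\omega}[v]$, then $(v-x)/\gamma$ is a subgradient of $\omega$ at $x$ [13, Theorem 6.39]. Hence

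$$\xi\triangleq\frac{y_K-x_K}{\gamma}+\big(\nabla f_\eta(x_K)-\nabla f_\eta(y_K)\big)-\eta\nabla f(x_K)$$

is a subgradient of $\bar h$ at $x_K$, and

$$\|\xi\|\le\frac{2r}\gamma+\frac{2r}\gamma+\Big(\frac r\gamma+\frac\alpha2\Big)<\alpha.$$

With $d=\operatorname{dist}(x_K,X^*_{\bar h})$, we have $\alpha d\le\bar h(x_K)-\bar h^*\le\|\xi\|d$. This forces $d=0$ and $\bar h(x_K)=\bar h^*$. ∎

## V. Numerical example

The following instance shows that $1/\gamma$ cannot be replaced by $L_\eta$ in Theorem 1. Take

$$n=1,\quad h=0,\quad\omega(x)=|x|,\quad f(x)=\tfrac12\big(x+\tfrac12\big)^2,\quad\eta=\alpha=1,\quad x_0=1.$$

Then $X^*=X^*_{\bar h}=\{0\}$, $L_\eta=1$, and $2\eta|f'(0)|=\alpha$, so every hypothesis holds for $\gamma=0.1$. Algorithm 1 gives $x_1=y_2=0.75$ and $x_2=0.525$. Thus $f(x_2)-f^*>0.4$ and $\bar h(x_2)-\bar h^*=0.525$. With $L_\eta$ in place of $1/\gamma$, the bounds in (i) and (ii) would be $2/9$ and $4/9$, and both are violated.

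## VI. Conclusions and future work

The guarantees for R-APM follow from the smoothness estimate (3), one vector identity, and three uses of the convexity inequality (2). Some acceleration argument is unavoidable, because for $h=\omega=0$ and $\eta=1$, part (i) is the rate of Nesterov's method [3]. Here that argument is the chain (4), which also yields exact feasibility in finitely many steps. A natural next question is whether the two-point form also shortens the analysis of methods with a varying regularization parameter, such as that of [7].
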